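# A sharp square-root law for componentwise perturbations of the generalized Cholesky factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Yang bounded the change in the generalized Cholesky factor $L$ under symmetric perturbations $|\Delta K|\le\varepsilon|L||L^T|$. They assumed $\varepsilon\chi^2<1/2$, where $\chi$ is the Bauer–Skeel condition number of $L$. We determine how far their bound can be improved. Let $\mu\varepsilon$ be the optimal first-order bound for the relative error in the spectral norm. Under the same condition and in every dimension, the error is at most $3\sqrt{\mu\varepsilon}$ and at most $\mu\varepsilon+6\sqrt\mu\,\chi^3\varepsilon^2$. Saddle point matrices of order six attain both bounds up to constant factors. Hence a constant multiple of the first-order bound is rigorous when $\varepsilon\chi^3\le1/2$, and the exponent $3$ cannot be lowered. For a bound built from $q$ Taylor terms, the sharp exponent is $2+1/q$. Actual rounding errors realize the square root: a factor with bounded $\mu$ can be computed with an error of order $\sqrt u$, where $u$ is the unit roundoff, although $\varepsilon\chi^2<1/2$. Under this condition we also give an explicit entrywise bound that is optimal for every matrix, up to a factor depending only on the dimension.

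*AMS classification:* 15A23; 15A45; 65G50

*Keywords:* Generalized Cholesky factorization; Rigorous perturbation bound; Componentwise perturbation; Lower bound

## 1. Introduction

Let $N=m+n$, and consider the saddle point matrix
$$K=\begin{bmatrix}A&B^T\\ B&-C\end{bmatrix}\in\mathbb R^{N\times N},\tag{1.1}$$
with $A\in\mathbb R^{m\times m}$ symmetric positive definite, $B\in\mathbb R^{n\times m}$ of rank $n$, and $C$ symmetric positive semi-definite. Its generalized Cholesky factorization [1] is
$$K=LJL^T,\qquad J=\operatorname{diag}(\sigma_1,\dots,\sigma_N)=\operatorname{diag}(I_m,-I_n),\tag{1.2}$$
where $L$ is lower triangular with positive diagonal. The case $n=0$ is the ordinary Cholesky factorization. Our upper bounds use only (1.2).

The backward error of the factorization algorithm has the form
$$K+\Delta K=(L+\Delta L)J(L+\Delta L)^T,\qquad \Delta K=\Delta K^T,\quad|\Delta K|\le\varepsilon|L||L^T|.\tag{1.3}$$
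Here $L$ is the computed factor, $K+\Delta K$ is the input, and $\varepsilon$ is a modest multiple of the unit roundoff [2, 3]. Put $M=|L^{-1}||L|$ and $\chi=\|M\|_F$. Let $\omega(\varepsilon)$ be the largest value of $\|\Delta L\|_2/\|L\|_2$ allowed by (1.3). Li and Yang [2, Theorem 4.1] proved that $\varepsilon\chi^2<1/2$ implies
$$\omega(\varepsilon)\le(2+\sqrt2)\,\beta\varepsilon,\qquad \beta=\frac{\chi}{\|L\|_2}\inf_D\|LD^{-1}\|_2\|DM\|_2,\tag{1.4}$$
where $D$ ranges over the positive diagonal matrices. (Their $\widetilde L$ is our $L$. Their equation (4.1) prints the two factors in (1.3) in the opposite order, but their proof uses the order given here.)

Componentwise bounds for triangular factors were studied by Sun [4]. Optimal first-order bounds for the Cholesky factor, and their estimation by diagonal scaling, are due to Chang, Paige and Stewart [5]. The argument for (1.4) follows Chang and Stehlé [6]. For the LU factorization, Li and Wei [7] turned first-order componentwise bounds into rigorous ones, under conditions that involve the norms of the derivative operators. Further sensitivity results for (1.2) appear in [8]. These works suggest replacing $\beta$ in (1.4) by the exact first-order coefficient
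$$\mu=\lim_{\varepsilon\downarrow0}\omega(\varepsilon)/\varepsilon,$$
while keeping the simple condition $\varepsilon\chi^2<1/2$. To our knowledge, it has not been decided whether this is possible.

We show that it is not, and we find the sharp substitute. If $\varepsilon\chi^2\le1/2$, then
$$\omega(\varepsilon)\le3\sqrt{\mu\varepsilon},\qquad \omega(\varepsilon)\le\mu\varepsilon+6\sqrt\mu\,\chi^3\varepsilon^2 .$$
Matrices of order six attain both bounds, up to absolute constants, over the whole possible range of $\mu$ and $\chi$.

We also find the least exponent $\theta$ for which $\varepsilon\chi^\theta\le c$ guarantees $\omega(\varepsilon)\le c'\mu\varepsilon$, with $c,c'>0$ depending only on $N$. It depends on the class of matrices:

| Class | Least $\theta$ |
|---|---|
| All matrices (1.1), or those whose block $A$ is ordered by complete pivoting | $3$ |
| Factors $L$ with rows of unit length | $5/2$ |
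| Ordinary Cholesky factorization with complete pivoting | $2$ |

Thus pivoting removes the phenomenon for positive definite matrices, whereas pivoting within the diagonal blocks does not remove it for saddle point matrices.

Section 2 collects notation and three lemmas. Section 3 proves the upper bounds. Section 4 gives the matching examples, including one in floating-point arithmetic. Section 5 determines the worst error of each entry for each matrix, up to a factor depending on $N$, and Section 6 concludes.

## 2. Notation and basics

Absolute values and inequalities between matrices are entrywise. Put
$$G=(g_{ab})=|L||L^T|,\qquad d_a=\sqrt{g_{aa}},\qquad \mathcal S=\{E\in\mathbb R^{N\times N}:E=E^T,\ |E|\le G\}.$$
For $E\in\mathcal S$, denote the change in the factor caused by $\Delta K=zE$ by
$$\Delta L(zE)=\sum_{s\ge1}z^sT_s(E).$$
Define
$$\mu_s=\max_{E\in\mathcal S}\frac{\|T_s(E)\|_2}{\|L\|_2},\qquad \Omega_q(\varepsilon)=\sum_{s=1}^q\mu_s\varepsilon^s .$$
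Then $\mu=\mu_1$. Since $K\in\mathcal S$ and $T_1(K)=L/2$, we have $\mu\ge1/2$.

The norm $\|x\|_G=\||L^T||x|\|_2$ satisfies
$$|x^TEy|\le\|x\|_G\|y\|_G\quad(E\in\mathcal S),\qquad d_a|x_a|\le\|x\|_G\le\sum_bd_b|x_b|.\tag{2.1}$$
The first inequality is an equality when $y=x$ and $E=SGS$, where $S=\operatorname{diag}(\pm1)$ carries the signs of $x$.

Let $l_j=Le_j$, $r_j=L^{-T}e_j$ and $\chi_j=\|r_j\|_G$. Then $\chi_j$ is the length of row $j$ of $M$, so $\sum_j\chi_j^2=\chi^2\ge1$. For $1\le j\le N+1$, set
$$P_j=\sum_{k\ge j}l_kr_k^T,\qquad Q_j=\sum_{k<j}\sigma_kr_kr_k^T.$$
The matrix $Q_j$ is the inverse of the leading block of $K$ of order $j-1$, padded with zeros. We write $\bar P_j=(P_j+P_{j+1})/2$.

Finally, let
$$\phi_0(h)=\frac1{1+\sqrt{1+h}},\qquad \phi_1(h)=\frac{\phi_0(h)}{\sqrt{1+h}} .$$
Both $\phi_0(-t)$ and $\phi_1(-t)$ have nonnegative Taylor coefficients and constant term $1/2$. Their sum is $(1-t)^{-1/2}$.

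The first lemma is the classical Schur complement description of the factor, written column by column.

**Lemma 2.1.** *Let $E\in\mathcal S$, $z\in\mathbb C$ and $\eta=|z|\chi^2<1$. Put*
$$v_j=\sum_{s\ge1}z^sE(-Q_jE)^{s-1}r_j,\qquad h_j=\sigma_jr_j^Tv_j .$$
*Then*
$$|h_j|\le\eta,\qquad |h_j|\le\frac{|z|\chi_j^2}{1-\eta}.\tag{2.2}$$
*The factorization of $K+zE$ exists, is analytic in $z$, and is real for real $z$. Moreover,*
$$\Delta L(zE)e_j=\sigma_j\bigl[\phi_0(h_j)P_j+\phi_1(h_j)P_{j+1}\bigr]v_j .\tag{2.3}$$

*Proof.* For any vector $x$,
$$x^TE(Q_jE)^{s-1}r_j=\sum_{k_1,\dots,k_{s-1}<j}\pm(x^TEr_{k_1})(r_{k_1}^TEr_{k_2})\cdots(r_{k_{s-1}}^TEr_j).\tag{2.4}$$
Put $\xi=\sum_{k<j}\chi_k^2\le\chi^2-\chi_j^2$. By (2.1),
$$|x^TE(Q_jE)^{s-1}r_j|\le\|x\|_G\,\chi_j\,\xi^{s-1}.\tag{2.5}$$
Thus the series converges and $|h_j|\le|z|\chi_j^2/(1-|z|\xi)$. This gives (2.2), because $a/(1-b)\le a+b$ when $a,b\ge0$ and $a+b<1$.

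The matrix $F=L^{-1}EL^{-T}$ has entries $r_k^TEr_{k'}$, so $\|zF\|_F\le\eta$. Hence all leading blocks of $J+zF$ are nonsingular. Expand the Schur complement of the leading block of order $j-1$ in a Neumann series. Its first column has diagonal entry $\sigma_j(1+h_j)$, followed by the entries $r_k^Tv_j$ for $k>j$. Therefore $J+zF=XJX^T$, where $X$ is lower triangular and
$$x_{jj}=\sqrt{1+h_j},\qquad x_{kj}=\frac{\sigma_jr_k^Tv_j}{\sqrt{1+h_j}}\quad(k>j).$$
Since $L+\Delta L=LX$,
$$\Delta L\,e_j=(\sqrt{1+h_j}-1)\,l_j+\sigma_j(1+h_j)^{-1/2}P_{j+1}v_j .$$
Now $\sqrt{1+h}-1=h\phi_0(h)$ and $h_jl_j=\sigma_j(P_j-P_{j+1})v_j$, which gives (2.3). ∎

In particular, $T_1(E)e_j=\sigma_j\bar P_jEr_j$. The $j$th entry of this vector is $\sigma_jl_{jj}r_j^TEr_j/2$, so the equality case of (2.1) yields
$$l_{jj}\chi_j^2\le2\mu\|L\|_2 .\tag{2.6}$$

For a real vector $y$, define
$$\nu_j(y)=\max\{\|P_j^Ty\|_G,\|P_{j+1}^Ty\|_G\},\qquad \nu=\max_j\max_{\|y\|_2=1}\frac{\nu_j(y)}{\|L\|_2}.$$

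**Lemma 2.2.** *Under the assumptions of Lemma 2.1,*
$$|y^T\Delta L(zE)e_j|\le|z|\,\nu_j(y)\chi_j\,(1-\eta)^{-3/2},\tag{2.7}$$
$$|y^T(\Delta L(zE)-zT_1(E))e_j|\le|z|\,\nu_j(y)\chi_j\bigl[(1-\eta)^{-3/2}-1\bigr],\tag{2.8}$$
$$|y^TT_s(E)e_j|\le2.8\,s^{3/2}\,\nu_j(y)\chi_j\,\chi^{2s-2}\qquad(s\ge1).\tag{2.9}$$

*Proof.* Let $x$ be $P_j^Ty$ or $P_{j+1}^Ty$. By (2.5),
$$|x^Tv_j|\le\frac{|z|\nu_j(y)\chi_j}{1-\eta},\qquad |x^T(v_j-zEr_j)|\le\frac{\eta\,|z|\nu_j(y)\chi_j}{1-\eta}.$$
By (2.2),
$$|\phi_0(h_j)-\tfrac12|+|\phi_1(h_j)-\tfrac12|\le(1-\eta)^{-1/2}-1.$$
Substituting in (2.3) proves (2.7) and (2.8).

For $s=1$, (2.9) follows from (2.1). For $s\ge2$, apply Cauchy's estimate to (2.7) on the circle $|z|\chi^2=1-1/s$, and use $(1-1/s)^{1-s}<2.8$. ∎

The next lemma produces the square root. It uses the symmetry of the problem in an essential way.

**Lemma 2.3.** $\nu^2\le2\mu$.

*Proof.* Let $\|y\|_2=1$, $x=P_j^Ty$ and $\Pi=\sum_{k\ge j}e_ke_k^T$, so that $P_j=L\Pi L^{-1}$. Choose $E\in\mathcal S$ with $x^TEx=\|x\|_G^2$, and let $T=T_1(E)$. The first-order terms of (1.3) give $E=TJL^T+LJT^T$.

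We have $L^Tx=\Pi L^Ty$. Since $L^{-1}T$ is lower triangular, $\Pi L^{-1}T\Pi=L^{-1}T\Pi$, and so $x^TT\Pi=y^TT\Pi$. Consequently
$$\|x\|_G^2=2x^TTJ\Pi L^Ty=2y^TT\Pi JL^Ty\le2\mu\|L\|_2^2 .\qquad∎$$

## 3. Rigorous perturbation bounds in terms of the first-order coefficient

None of the constants in the first theorem depends on the dimension.

**Theorem 3.1.** *Suppose that $\eta=\varepsilon\chi^2\le1/2$. Then the factorization in (1.3) exists for every admissible $\Delta K$, and*
$$\omega(\varepsilon)\le3\sqrt{\mu\varepsilon},\tag{3.1}$$
$$|\omega(\varepsilon)-\mu\varepsilon|\le6\sqrt\mu\,\chi^3\varepsilon^2 .\tag{3.2}$$
*For every $q\ge1$,*
$$\omega(\varepsilon)\le\Omega_q(\varepsilon)+22(q+1)^{3/2}\sqrt\mu\,\chi^{2q+1}\varepsilon^{q+1}.\tag{3.3}$$
*In particular, $\omega(\varepsilon)\le45\,\Omega_q(\varepsilon)$ whenever $\varepsilon\chi^{2+1/q}\le1/2$.*

*Proof.* Existence follows from Lemma 2.1. Take $\|y\|_2=1$ in Lemma 2.2, square, and sum over $j$. From (2.7) and Lemma 2.3,
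$$\omega(\varepsilon)\le2\sqrt2\,\nu\chi\varepsilon\le2\sqrt2\sqrt{2\eta}\,\sqrt{\mu\varepsilon},$$
which implies (3.1).

By convexity, $(1-\eta)^{-3/2}-1\le(4\sqrt2-2)\eta$ on $[0,1/2]$. Hence (2.8) gives, for every $E\in\mathcal S$,
$$\frac{\|\Delta L(\varepsilon E)-\varepsilon T_1(E)\|_2}{\|L\|_2}\le(8-2\sqrt2)\sqrt\mu\,\chi^3\varepsilon^2 .$$
This proves (3.2).

In the same way, (2.9) gives $\mu_s\le4s^{3/2}\sqrt\mu\,\chi^{2s-1}$. For $s=q+1+k$ we have $s\le(q+1)(1+k/2)$, and
$$\sum_{k\ge0}(1+k/2)^22^{-k}=\frac{11}2.$$
Summing $\mu_s\varepsilon^s$ over $s>q$ proves (3.3).

If $\varepsilon\chi^{2+1/q}\le1/2$, the last term of (3.3) is at most $22(q+1)^{3/2}2^{-q}\sqrt\mu\,\varepsilon$. This is at most $44\mu\varepsilon$, because $(q+1)^{3/2}2^{-q}\le\sqrt2$ and $\sqrt\mu\le\sqrt2\mu$. ∎

Equilibration and pivoting enlarge the range in which the first-order bound is valid.

**Theorem 3.2.** *Suppose that $\varepsilon\chi^2\le1/2$.*

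*(i) If every row of $L$ has unit length, then*
$$|\omega(\varepsilon)-\mu\varepsilon|\le9\sqrt N\,\varepsilon\chi^{5/2}\cdot\mu\varepsilon .$$

*(ii) If $l_{11}\ge\dots\ge l_{NN}$ and $|l_{ik}|\le l_{kk}$ for all $i>k$, then $\omega(\varepsilon)\le6N^2\mu\varepsilon$. This applies to the ordinary Cholesky factorization in the order chosen by complete pivoting.*

*Proof.* (i) By (2.1), $\chi_j\ge1/l_{jj}$. So (2.6) gives $\chi_j\le2\mu\|L\|_2\le2\mu\sqrt N$, and therefore $\mu\ge\chi/(2N)$. Now apply (3.2).

(ii) For $\|y\|_2=1$, the assumptions and (2.6) give
$$\nu_j(y)\chi_j\le\sum_{k\ge j}\|l_k\|_2\chi_k\chi_j\le\sqrt N\sum_{k\ge j}\bigl(\sqrt{l_{kk}}\,\chi_k\bigr)\bigl(\sqrt{l_{jj}}\,\chi_j\bigr)\le2N^{3/2}\mu\|L\|_2 .$$
Summing the squares in (2.7) yields $\omega(\varepsilon)\le4\sqrt2N^2\mu\varepsilon$. ∎

**Remark 3.1.** The coefficient in (1.4) satisfies
$$\nu\chi\le\beta\le2N\nu\chi.\tag{3.4}$$
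For the left inequality, write $P_j^Ty=L^{-T}D\Pi D^{-1}L^Ty$ with $\Pi$ as in Lemma 2.3. This gives $\|P_j^Ty\|_G\le\|DM\|_2\|LD^{-1}\|_2\|y\|_2$.

For the right inequality, take $D=\operatorname{diag}(\|l_j\|_2)$, so that $\|LD^{-1}\|_2\le\sqrt N$. Row $j$ of $DM$ has length
$$\|l_j\|_2\chi_j=\|(P_j-P_{j+1})^Tl_j\|_G/\|l_j\|_2\le2\nu\|L\|_2.$$

By (3.4) and Lemma 2.3, the right side of (1.4) is itself at most $7N\sqrt{\mu\varepsilon}$. Also, (2.7) gives $\mu\le\nu\chi$, so the possible range of $\mu$ is contained in $[1/2,\,2\chi^2]$.

**Remark 3.2.** The condition $\varepsilon\chi^2<1/2$ is necessary for the existence of all the factorizations in (1.3), up to a power of $N$. By (2.1), there are $j$ and $a$ with $g_{aa}(r_j)_a^2\ge\chi^2/N^3$. Since $Q_{j+1}-Q_j=\pm r_jr_j^T$, some $k$ satisfies $g_{aa}|(Q_k)_{aa}|\ge\chi^2/(2N^3)$. Subtracting $1/(Q_k)_{aa}$ from the $(a,a)$ entry of $K$ makes a leading block singular. So breakdown occurs for some $\varepsilon\le2N^3/\chi^2$. In particular, the exponent $2$ in Theorem 3.2(ii) cannot be lowered.

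**Remark 3.3.** In (3.1), and in the upper bound for $\omega$ given by (3.2), $\mu$ may be replaced by any larger number. One choice is $\|Y\|_F/\|L\|_2$, where $Ye_j=|\bar P_j|G|r_j|$. It can be computed in $O(N^3)$ operations and needs no search for a scaling matrix.

## 4. Lower bounds

Fix $q\ge1$, and put $p=q+1$ and $N=2p+2$. For $0<\delta\le\gamma\le1$, let $L_0$ be the lower triangular matrix with the rows in the middle column below. The right column lists the rows of $L_0^{-1}$.

| Index | Row of $L_0$ | Row of $L_0^{-1}$ |
|---|---|---|
| $t$, for $1\le t\le p$ | $e_t$ | $e_t$ |
| $p+t$, for $1\le t<p$ | $e_t+e_{t+1}+\delta e_{p+t}$ | $(e_{p+t}-e_t-e_{t+1})/\delta$ |
| $2p$ | $e_1+\gamma e_{2p}$ | $(e_{2p}-e_1)/\gamma$ |
| $2p+1$ | $e_p+\delta e_{2p+1}$ | $(e_{2p+1}-e_p)/\delta$ |
| $N$ | $e_{2p}+e_N$ | $e_N-(e_{2p}-e_1)/\gamma$ |

Let
$$L=DL_0,\qquad D=\operatorname{diag}(\tau_1,\dots,\tau_{N-1},1),\qquad 0<\tau_a\le2\min\{1,\delta/\gamma^2\}.\tag{4.1}$$
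With $m=N-1$ and $n=1$, the matrix $K=LJL^T$ has the form (1.1) with $C=0$. The next theorem and its proof also hold for $J=I_N$.

In this section, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $q$.

**Theorem 4.1.** *The matrices (4.1) satisfy*
$$\chi\asymp\delta^{-1},\qquad \mu\asymp\gamma^{-2},\qquad \beta\asymp\sqrt\mu\,\chi .$$
*Whenever $0<\varepsilon\chi^2\le1/2$,*
$$\Omega_q(\varepsilon)\asymp\mu\varepsilon,\qquad\text{but}\qquad \omega(\varepsilon)\gtrsim\sqrt\mu\,\chi^{2q+1}\varepsilon^{q+1}.\tag{4.2}$$
*The lower bound is attained by multiplying the first $p$ diagonal entries of $A$ by $1+\varepsilon$.*

*Proof.* Row scaling replaces $E$ by $DED$ and $\Delta L$ by $D\Delta L$. It leaves $M$ unchanged, and here $\|L\|_2\asymp1$. We therefore calculate with $L_0$ and multiply row $i$ of the result by $\tau_i$ for $i<N$.

In the order of the table, the rows of $M$ are
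$$e_t,\qquad \tfrac2\delta(e_t+e_{t+1})+e_{p+t},\qquad \tfrac2\gamma e_1+e_{2p},\qquad \tfrac2\delta e_p+e_{2p+1},\qquad \tfrac2\gamma e_1+2e_{2p}+e_N .$$
Thus
$$\chi^2=(8p-4)\delta^{-2}+8\gamma^{-2}+2p+6 .\tag{4.3}$$

We first prove that
$$\mu_s\lesssim\gamma^{-2}\delta^{2-2s}\qquad(1\le s\le q).\tag{4.4}$$

For $i<N$, we have $\nu_j(e_i)\le\sum_k|l_{ik}|\chi_k\lesssim1$. By (2.9), the entries in row $i$ of $T_s(E)$ are $\lesssim\delta^{1-2s}$. Multiplication by $\tau_i\le2\delta/\gamma^2$ gives the required estimate.

For row $N$, we have $\nu_j(e_N)\lesssim\gamma^{-1}$, and there are three cases.

- If $j<2p$, then $P_j^Te_N=P_{j+1}^Te_N=e_N$. Also $e_N^TEr_k=0$ for $k<2p$, because $g_{Na}=0$ for $a<2p$. By (2.3) and (2.4), $\Delta l_{Nj}=0$.
- If $j=2p$ or $j=N$, then $\chi_j\lesssim\gamma^{-1}$, and (2.9) gives the required estimate.
- If $j=2p+1$, then $P_j^Te_N=P_{j+1}^Te_N=r_N$, and
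$$\Delta l_{Nj}=(1+h_j)^{-1/2}\,r_N^Tv_j .\tag{4.5}$$

In the last case we show that the first $q$ Taylor terms vanish. Since $|L_0^{-1}EL_0^{-T}|\le MM^T$, the number $r_k^TEr_{k'}$ is zero unless rows $k$ and $k'$ of $M$ have a common nonzero column. By inspection, they then have one among the first $p$ columns. Among these columns, row $N$ meets only column $1$, row $2p+1$ meets only column $p$, and every row meets at most two, which are consecutive. A nonzero product in (2.4) with $x=r_N$ therefore needs at least $p-1$ intermediate indices. Hence $T_s(E)_{Nj}=0$ for $s\le p-1=q$, and (4.4) follows.

By (2.6) with $j=N$, $\mu\gtrsim\chi_N^2\gtrsim\gamma^{-2}$. Together with (4.4), this gives $\mu\asymp\gamma^{-2}$ and $\Omega_q(\varepsilon)\asymp\mu\varepsilon$. Next, $\chi_N/\|L\|_2\le\nu\le\sqrt{2\mu}$, so $\nu\asymp\sqrt\mu$. By (3.4), $\beta\asymp\sqrt\mu\,\chi$.

It remains to prove the lower bound. Take $E=\operatorname{diag}(I_p,0)\in\mathcal S$, $z=\varepsilon$ and $j=2p+1$. The leading $p\times p$ block of $Q_j$ is the positive definite tridiagonal matrix
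$$H=I_p+\gamma^{-2}e_1e_1^T+\delta^{-2}\sum_{t<p}(e_t+e_{t+1})(e_t+e_{t+1})^T .$$
The first $p$ coordinates of $r_N$ and $r_j$ form the vectors $e_1/\gamma$ and $-e_p/\delta$. By Cramer's rule,
$$|r_N^Tv_j|=\frac{\varepsilon}{\gamma\delta}\,\bigl|e_1^T(I+\varepsilon H)^{-1}e_p\bigr|=\frac{\varepsilon}{\gamma\delta}\cdot\frac{(\varepsilon/\delta^2)^{p-1}}{\det(I+\varepsilon H)} .$$
By (4.3), $\operatorname{tr}H\le\chi^2$, so the determinant is at most $\exp(1/2)$. Since $|h_j|\le1/2$, (4.5) gives
$$|\Delta l_{N,N-1}|\ge\tfrac25\,\gamma^{-1}\delta^{1-2p}\varepsilon^p .\tag{4.6}$$
This proves (4.2). ∎

**Remark 4.1.** Take $q=1$, so that $N=6$. The parameters $\gamma$ and $\delta$ cover the whole range $1\lesssim\mu\lesssim\chi^2$. Combining (3.2) and (4.2) shows that
$$\omega(\varepsilon)\asymp\mu\varepsilon+\sqrt\mu\,\chi^3\varepsilon^2\qquad(\varepsilon\chi^2\le1/2).$$
At $\varepsilon=1/(4\chi^2)$ this becomes
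$$\omega(\varepsilon)\asymp\sqrt{\mu\varepsilon}\asymp\beta\varepsilon .$$
So (3.1) is sharp. For $\gamma=1$, the bound (1.4) exceeds the first-order error by a factor of order $\chi$, and yet it is attained up to a constant at this value of $\varepsilon$.

**Remark 4.2.** For $\gamma=1$ and any $q$, (4.2) gives
$$\omega(\varepsilon)/\Omega_q(\varepsilon)\gtrsim\bigl(\varepsilon\chi^{2+1/q}\bigr)^q .$$
Take $\varepsilon=c\chi^{-\theta}$ with any $0<c\le1/2$ and $2\le\theta<2+1/q$. Then the ratio tends to infinity as $\delta\to0$. Hence the exponent $2+1/q$ in Theorem 3.1 is optimal, already in dimension $2q+4$. In particular, no fixed number of Taylor terms gives a rigorous bound in all dimensions under the condition of [2], even with a factor depending on $N$.

**Remark 4.3.** Two choices of $D$, both with $q=1$, complete the table in Section 1.

First let $\gamma=1$ and $\tau_a=(\delta/2)^a$. The $a$th pivot of $A$ is at least $\tau_a^2\delta^2$. Every later diagonal entry of $A$ is at most $3\tau_{a+1}^2<\tau_a^2\delta^2$, and elimination does not increase these entries. So complete pivoting in $A$ chooses the given order, and the exponent $3$ is still necessary.

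Next let $\gamma=\sqrt\delta$. Choose $D$ so that all rows of $L$ have length $\sqrt2$, which (4.1) permits, and then divide $L$ by $\sqrt2$. Now (4.2) gives $\omega(\varepsilon)/(\mu\varepsilon)\gtrsim\varepsilon\chi^{5/2}$. So the exponent in Theorem 3.2(i) is optimal.

The perturbation in Theorem 4.1 can arise from the algorithm itself. Consider binary floating-point arithmetic with unit roundoff $u$, rounding to nearest, and no underflow. The factor is computed from
$$l_{jj}=\Bigl(\sigma_j\bigl(k_{jj}-\sum_{t<j}\sigma_tl_{jt}^2\bigr)\Bigr)^{1/2},\qquad l_{ij}=\sigma_j\Bigl(k_{ij}-\sum_{t<j}\sigma_tl_{it}l_{jt}\Bigr)\Big/l_{jj},$$
with any order of summation.

**Theorem 4.2.** *Fix $c\ge2$ and put $\varepsilon=cu$. For every sufficiently small $u$, there is a floating-point matrix of the form (1.1), with $m=5$ and $n=1$, whose computed factor $L$ has the following properties.*

1. *The relation (1.3) holds, and $\varepsilon\chi^2<1/2$.*
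2. *The coefficient $\mu$ is bounded by an absolute constant.*
3. *The exact factor $L+\Delta L$ satisfies $\|\Delta L\|_2/\|L\|_2\ge c'\sqrt u$, where $c'>0$ depends only on $c$.*

*Proof.* Choose a power of two $\delta\le1/2$ with $64cu\le\delta^2<256cu$. Let $D=\operatorname{diag}(\delta I_5,1)$, and take as input the floating-point matrix
$$D\begin{bmatrix}
1+2u&0&1&1&0&0\\
0&1+2u&1&0&1&0\\
1&1&2+\delta^2&1&1&0\\
1&0&1&2&0&1\\
0&1&1&0&1+\delta^2&0\\
0&0&0&1&0&0
\end{bmatrix}D .$$
This is the perturbed matrix of Theorem 4.1 with $p=2$, $\gamma=1$ and perturbation size $2u$.

Scaling by powers of two does not affect rounding. Since $1<\sqrt{1+2u}<1+u$, the first two square roots, with the scaling removed, are rounded to $1$. Every other operation is exact. Thus the computed factor is precisely $L=DL_0$, and (1.3) holds.

By (4.3), $\chi^2=12\delta^{-2}+18\le17\delta^{-2}$, so $\varepsilon\chi^2<1/2$. Theorem 4.1 bounds $\mu$. Finally, $\|L\|_2\le\|L\|_F\le2$, and (4.6) gives
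$$\frac{\|\Delta L\|_2}{\|L\|_2}\ge\frac45u^2\delta^{-3}\ge\frac45(256c)^{-3/2}\sqrt u .\qquad∎$$

**Remark 4.4.** In this example the optimal first-order analysis predicts an error of order $u$. The algorithm loses half of the digits, which is exactly the order allowed by (1.4) and (3.1).

## 5. An entrywise bound that is optimal for every matrix

The results so far are sharp over classes of matrices. We now give a bound that is sharp for each matrix separately. Define $\Phi=\Phi(\varepsilon)$ by
$$\Phi e_j=\sqrt2\,\varepsilon\,|\bar P_j|\,G\,(I-\varepsilon|Q_j|G)^{-1}|r_j|+\varepsilon^2\chi_j^4\,|l_j| .\tag{5.1}$$
Since $|Q_j|\le|L^{-T}||L^{-1}|$, the spectral radius of $|Q_j|G$ is at most that of $M^TM$, and hence at most $\chi^2$. So the inverse in (5.1) exists and is nonnegative when $\varepsilon\chi^2<1$.

**Theorem 5.1.** *For every $N\ge2$ there is $c_N>0$ with the following property. For every $L$, every $\varepsilon>0$ with $\varepsilon\chi^2\le1/2$, and all $i\ge j$,*
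$$c_N\Phi_{ij}\le\max_{E\in\mathcal S}|\Delta L(\varepsilon E)_{ij}|\le\Phi_{ij}.\tag{5.2}$$

*Proof.* Fix $i\ge j$. Write $x=\bar P_j^Te_i$, $r=r_j$, $Q=Q_j$, $v=v_j$, $h=h_j$ and $Z=\varepsilon^2\chi_j^4|l_{ij}|$. In this proof the implied constants depend only on $N$.

Formula (2.3) can be rearranged as
$$\Delta l_{ij}=\frac{\sigma_jx^Tv}{\sqrt{1+h}}+\psi(h)\,l_{ij},\qquad \psi(h)=\tfrac12h^2\phi_0(h)\phi_1(h).\tag{5.3}$$
For $|h|\le1/2$ we have $|\psi(h)|\le|h|^2/4$. Thus (2.2) gives $|\psi(h)l_{ij}|\le Z$ for complex $|z|\le\varepsilon$. Taking absolute values in the series for $v$ shows that $|\Delta l_{ij}|\le\Phi_{ij}$ on this disc. This proves the upper bound.

For the lower bound, put
$$t_s=\varepsilon^s\max_{E\in\mathcal S}|T_s(E)_{ij}|,\qquad \Theta=t_1+\dots+t_N.$$
Cauchy's estimate gives $t_s\le\Phi_{ij}$ for all $s$. Steps 1–3 prove that $\Phi_{ij}\lesssim\Theta$.

*Step 1: $Z\lesssim\Theta$.* By (2.1), some coordinate $r_a$ of $r$ satisfies $g_{aa}r_a^2\ge\chi_j^2/N^2$. For $E=g_{aa}e_ae_a^T$, expansion of (5.3) gives
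$$T_2(E)_{ij}=-T_1(E)_{ij}\,g_{aa}\bigl(Q_{aa}+\tfrac12\sigma_jr_a^2\bigr)+\tfrac18l_{ij}(g_{aa}r_a^2)^2 .$$
Since $g_{aa}(|Q_{aa}|+r_a^2)\le\chi^2$, it follows that $Z\le8N^4(t_1+t_2)$.

*Step 2: every walk of length at most $N$ has weight $\lesssim\Theta$.* A *walk* of length $s\ge1$ is a sequence of ordered index pairs $\Gamma=(a_1,b_1)\cdots(a_s,b_s)$. Its weight is
$$w(\Gamma)=\varepsilon^s|x_{a_1}|\,g_{a_1b_1}|Q_{b_1a_2}|\,g_{a_2b_2}\cdots|Q_{b_{s-1}a_s}|\,g_{a_sb_s}|r_{b_s}| .$$

By (5.3), $\sigma_jx^Tv=\sqrt{1+h}\,(\Delta l_{ij}-\psi(h)l_{ij})$. Apply Cauchy's estimate to $\sqrt{1+h}$ and $\psi(h)l_{ij}$ on $|z|\le\varepsilon$, and use Step 1. This gives
$$|\varepsilon^sx^TE(QE)^{s-1}r|\lesssim\Theta\qquad(E\in\mathcal S,\ s\le N).$$
The expression inside the absolute value is a polynomial of degree at most $N$ in the independent variables $E_{ab}/g_{ab}\in[-1,1]$, where $a\le b$ and $g_{ab}>0$. By equivalence of norms, all its coefficients are $\lesssim\Theta$. Each coefficient is a signed sum of the weights of the walks that have a given multiset of unordered pairs. We must rule out cancellation in a suitable one of these sums.

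By (2.1), $g_{ab}\le d_ad_b$ and $d_ad_b|Q_{ab}|\le\chi^2$. Hence every *cycle product* satisfies
$$\varepsilon^kg_{a_1b_1}|Q_{b_1a_2}|\cdots g_{a_kb_k}|Q_{b_ka_1}|\le(\varepsilon\chi^2)^k\le1 .\tag{5.4}$$

Give a pair $(a,b)$ cost $1$ if $a=b$ and cost $2$ otherwise. Let $c(\Gamma)$ be the total cost, and define
$$\widehat w(\Gamma)=\lambda^{-c(\Gamma)}w(\Gamma),\qquad \lambda^2=2^{N+1}N!.$$
We may assume that some walk has positive weight. If $a_t=a_k$ with $t<k$, deleting the pairs in positions $t,\dots,k-1$ lowers the cost. By (5.4), it does not lower the weight. So $\widehat w$ attains its maximum over all walks at some $\Gamma$ whose indices $a_t$ are distinct. In particular, $\Gamma$ has length at most $N$.

Let $\Gamma'\ne\Gamma$ have the same multiset of unordered pairs. We construct walks $\Gamma_1,\Gamma_2$ with
$$w(\Gamma)w(\Gamma')\le w(\Gamma_1)w(\Gamma_2),\qquad c(\Gamma_1)+c(\Gamma_2)\le2c(\Gamma)-2 .\tag{5.5}$$
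Below, the capital letters $U,V,Y$ and their primed versions denote possibly empty sequences of pairs.

Suppose first that $\Gamma=U(a,b)Y$ and $\Gamma'=U'(b,a)Y'$ for some $a\ne b$. Take
$$\Gamma_1=U(a,a)Y',\qquad \Gamma_2=U'(b,b)Y.$$
Then (5.5) follows from $g_{ab}^2\le g_{aa}g_{bb}$.

Otherwise $\Gamma'$ is a permutation of the distinct ordered pairs of $\Gamma$. At the first position where they differ, let $\Gamma$ have the pair $\alpha$ and $\Gamma'$ the pair $\alpha'$. Then
$$\Gamma=U\alpha V\alpha'Y,\qquad \Gamma'=U\alpha'V'\alpha Y'.$$
Take $\Gamma_1=U\alpha'Y$ and $\Gamma_2=U\alpha Y'$. The product $w(\Gamma)w(\Gamma')$ equals $w(\Gamma_1)w(\Gamma_2)$ times the cycle product of $\alpha V\alpha'V'$. So (5.5) follows from (5.4).

By (5.5) and the maximality of $\Gamma$, we have $w(\Gamma')\le\lambda^{-2}w(\Gamma)$. There are at most $2^NN!$ such walks $\Gamma'$. The corresponding coefficient therefore has modulus at least $w(\Gamma)/2$, and so $w(\Gamma)\lesssim\Theta$. Every walk of length at most $N$ has weight at most $\lambda^{2N}w(\Gamma)$, which completes this step.

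*Step 3: $\Phi_{ij}\lesssim\Theta$.* The eigenvalues of $R=\varepsilon|Q|G$ have modulus at most $1/2$. By the Cayley–Hamilton theorem, $(I-R)^{-1}$ is a linear combination of $I,R,\dots,R^{N-1}$ with coefficients bounded in terms of $N$. The number $\varepsilon|x|^TGR^{s-1}|r|$ is the total weight of the walks of length $s$. Steps 1 and 2 now give the claim.

*Step 4: from Taylor coefficients to actual errors.* By Step 3, there are $E\in\mathcal S$ and $s\le N$ with $\varepsilon^s|T_s(E)_{ij}|\gtrsim\Phi_{ij}$. Let $0<\rho\le1/2$. By equivalence of norms on polynomials of degree at most $N$,
$$\max_{0\le z\le\rho\varepsilon}\Bigl|\sum_{k\le N}z^kT_k(E)_{ij}\Bigr|\gtrsim\rho^N\Phi_{ij}.$$
On this interval the remaining Taylor terms sum to at most $2\rho^{N+1}\Phi_{ij}$ in modulus. A sufficiently small $\rho$, depending only on $N$, gives $|\Delta L(zE)_{ij}|\gtrsim\Phi_{ij}$ for some $z\in[0,\varepsilon]$. Since $(z/\varepsilon)E\in\mathcal S$, the lower bound follows. ∎

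**Remark 5.1.** It follows that $\omega(\varepsilon)$ and $\|\Phi\|_2/\|L\|_2$ agree up to a factor depending only on $N$. So, under the condition of [2], no rigorous bound improves on (5.1) by more than such a factor for any matrix. Direct evaluation of $\Phi$ takes $O(N^4)$ operations. The constant $c_N$ produced by the proof is very small, and we make no claim about its best value.

**Remark 5.2.** Comparing a componentwise worst case with products along cycles is familiar from Rump's work on the distance to singularity [9], although no result of that paper is used here. The symmetry of $\Delta K$ creates additional cancellations. The first case of (5.5) handles them by moving the perturbation to the diagonal.

## 6. Concluding remarks

Under the condition $\varepsilon\chi^2<1/2$, the componentwise bound of Li and Yang cannot be replaced by a multiple of the optimal first-order bound $\mu\varepsilon$. The best bound in terms of $\mu\varepsilon$ alone has order $\sqrt{\mu\varepsilon}$, and the rounding errors of the standard algorithm can attain it. The first-order bound becomes reliable when $\varepsilon\chi^3$ is small. This requirement is sharp even when the positive definite block is completely pivoted. For an individual matrix, (5.1) gives the correct order of the worst error in every entry.

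The best numerical constants in Theorem 3.1 and the best dependence on $N$ in Theorems 3.2 and 5.1 remain open.
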